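# A Complexity Dichotomy for Annotated Defeasible Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotated defeasible logic lets several forms of defeasibility interact in one theory. We ask which further forms can be added without losing linear-time inference. We consider finite families of positive first-order inference rules that quantify existentially over the rules on the side of a claim, and universally over the opposing rules. We treat two settings: acyclic superiority, consulted in one direction by each inference rule, and asymmetric superiority, consulted freely.

Every such logic has an explicit two-variable *collapse*. If the logic agrees with its collapse, inference takes linear time. Otherwise it has no truly subquadratic algorithm, assuming the moderate-dimension Orthogonal Vectors conjecture. It is decidable which case holds. The same gap holds unconditionally for the size of definite programs that resolve a conflict from its priorities. Finally, among the logically definable notions of defeat that satisfy three simple postulates, team defeat and individual defeat are the only truly subquadratic ones if, and only if, that conjecture is true.

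**Keywords:** defeasible logic, annotated logics, team defeat, fine-grained complexity

## 1 Introduction

A legal claim often rests on several grounds and meets several defences. Consider the rules

$$
\begin{array}{ll}
r_1: \mathit{Negligence}\Rightarrow \mathit{Liable} & s_1: \mathit{Compliance}\Rightarrow\neg \mathit{Liable}\\
r_2: \mathit{StatutoryDuty}\Rightarrow \mathit{Liable} & s_2: \mathit{Consent}\Rightarrow\neg \mathit{Liable}\\
r_3: \mathit{Warranty}\Rightarrow \mathit{Liable} & s_3: \mathit{Unforeseeable}\Rightarrow\neg \mathit{Liable}
\end{array}
$$

where all bodies hold and $r_i>s_i$ for each $i$. Under *team defeat* the claim succeeds, since each defence is overridden by some ground. Under *individual defeat* it fails, since no ground overrides all three.

There are reasonable standards between these two. We might let the claimant rely on at most two grounds, which we call *pair defeat*. Or we might require any two defences to be answered by a common ground. We might also ask that different grounds be established to different standards of proof.

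Annotated defeasible logic (Governatori and Maher 2017) is a natural home for such standards. It attaches a form of defeasibility to each premise, and it separates the treatment of ambiguity from the notion of defeat. Its authors observe that the construction applies to logics beyond the four they combine. They also conjecture that their combination keeps the linear complexity that is a main attraction of defeasible logic (Maher 2001).

Behind that conjecture lies a broader question: which forms of defeasibility permit linear-time inference at all? Linear bounds have been proved one logic at a time. Such proofs do not tell us whether the familiar notions of defeat are two efficient choices among many, or the only ones.

This paper answers the question for a large class of logics. Each is either equivalent to a logic whose inference rules compare just two rules at a time, and is linear, or is as hard as the Orthogonal Vectors problem. We also show that every logically definable notion of defeat satisfying three postulates is hard in this sense, apart from team defeat and individual defeat.

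Section 2 gives background. Section 3 defines the class of logics and the collapse. Section 4 states the dichotomy, and Section 5 characterizes team and individual defeat. Complete proofs are in the appendices.

## 2 Defeasible Logics

A *theory* $D=(F,R,>)$ over a finite set of atoms consists of facts, rules and a superiority relation on rules. A pair $r>s$ is a *priority*. From strongest to weakest, a rule is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). The first two kinds are *supportive*. We write ${\sim}q$ for the complement of the literal $q$, and $R[q]$ for the rules with head $q$. The size $|D|$ counts all symbols, including priorities. Time is measured on a random access machine.

A *conclusion* $t\,q$ consists of a tag and a literal. We regard the sign as part of the tag, so $+\partial$ and $-\partial$ are two tags. The established tags are the signed versions of:

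- $\Delta$, for definite provability;
- $\partial$ and $\delta$, for team defeat with ambiguity blocked and propagated, respectively;
- $\partial^*$ and $\delta^*$, their counterparts with individual defeat;
- $\sigma_d$, for support relative to each of these four forms $d$.

A rule body is a finite set of *annotated literals* $\alpha\,p$. Annotations are interpreted by a table that assigns a tag $t\cdot\alpha$ to each tag $t$ and annotation $\alpha$. To establish $\alpha\,p$ at $t$ is to derive $(t\cdot\alpha)\,p$. The annotation $\mathtt{free}$ satisfies $t\cdot\mathtt{free}=t$, and it is the only one allowed in strict rules. Appendix A gives the table for proof annotations and fail-expressions.

The *Orthogonal Vectors* problem (OV) asks, given sets $a_1,\dots,a_n,b_1,\dots,b_n\subseteq\{1,\dots,\ell\}$, whether some $a_i$ is disjoint from some $b_j$. By the *OV conjecture* we mean the moderate-dimension version: for no $\varepsilon>0$ is OV solvable in time $O(n^{2-\varepsilon}\,\mathrm{poly}(\ell))$, even with randomization. An algorithm, possibly randomized, is *truly subquadratic* if it takes time $O(m^{2-\varepsilon})$ on inputs of size $m$, for some $\varepsilon>0$.

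Gao et al. (2019) prove that, if the conjecture fails, then every prenex first-order sentence with three quantifiers can be evaluated in truly subquadratic time on structures given as lists of tuples. We do not assume the Strong Exponential Time Hypothesis. Lampis and Lu (2026) discuss its refutation, and note that the conjecture of Gao et al. still stands.

## 3 Forms of Defeasibility

An inference rule examines the rules for and against a literal. We first isolate what it can see.

A *conflict* $G$ consists of finite sets $P$ of *rows* and $C$ of *columns*, a matrix $M:P\times C\to\{-1,0,1\}$, and truth values for some *flags*. Each row and column also has a *label*, which is the set of *tests* it passes.

A theory $D$, a set $I$ of conclusions, a tag $t$ and a literal $q$ determine a conflict $G_t(D,I,q)$ as follows.

- If $t$ is positive then $P=R[q]$ and $C=R[{\sim}q]$. If $t$ is negative the two are exchanged.
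- $M(r,s)$ is $1$ if $r>s$, is $-1$ if $s>r$, and is $0$ otherwise.
- The flags are $q\in F$, $q\notin F$, ${\sim}q\in F$ and ${\sim}q\notin F$.
- The row tests are $\mathrm{strict}$, $\mathrm{supportive}$, and $\mathrm{all}_u$ for each tag $u$. A rule passes $\mathrm{all}_u$ if $(u\cdot\alpha)\,p\in I$ for every $\alpha\,p$ in its body.
- The column tests are $\mathrm{nonstrict}$, $\mathrm{defeater}$, and $\mathrm{some}_u$ for each tag $u$. A rule passes $\mathrm{some}_u$ if $(u\cdot\alpha)\,p\in I$ for some $\alpha\,p$ in its body.

A *comparison* is a formula $M(r,s)\ge v$ with $v\in\{0,1\}$. It says $r>s$ when $v=1$, and $s\not>r$ when $v=0$.

A *condition* is a sentence built from $\top$, $\bot$, flags, tests and comparisons using $\wedge$, $\vee$, existential quantifiers over rows, and universal quantifiers over columns. It describes a finite dialogue in which each party cites its own rules, and any two opposed rules cited so far may be compared. A condition is *one-way* if all its comparisons use the same $v$.

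A *logic* $L$ consists of finite sets of tags and annotations, a table, and a condition $\varphi_t$ for each tag. Its set of conclusions $L(D)$ is the least $I$ that contains $t\,q$ whenever $G_t(D,I,q)\models\varphi_t$. This set exists because conditions are monotone in $I$. We require that $L$ draw no conclusion from the theory $\{p\to p,\ \neg p\to\neg p\}$. This is the usual proof-theoretic treatment of failure, corresponding to Kunen's semantics.

We work in either of two settings, and "theory" always means a theory of the chosen setting.

- In the *standard setting*, superiority is acyclic and each condition is one-way. Different tags may use different directions.
- In the *two-way setting*, superiority is any asymmetric relation and conditions are unrestricted.

Annotated defeasible logic belongs to the standard setting (Appendix A).

We now define the collapse. A *row term* $A(r)$ is a conjunction of row tests and formulas $[v]B(r)$. A *column term* $B(s)$ is a disjunction of column tests and formulas $\langle v\rangle A(s)$. Empty conjunctions and disjunctions are allowed, and

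$$
[v]B(r)=\forall s\,(M(r,s)\ge v\vee B(s)),\qquad
\langle v\rangle A(s)=\exists r\,(M(r,s)\ge v\wedge A(r)).
$$

Terms can be written with two variables.

The *collapse* $\varphi^\circ$ is obtained by processing the quantifiers of $\varphi$ from the inside out. Terms, and sentences $\exists r\,A$ and $\forall s\,B$, are treated as atoms.

At $\forall s$, use distributivity to put the scope in conjunctive normal form, and distribute the quantifier over the clauses. Then replace

$$
\forall s\,\Big(\chi\vee B(s)\vee\bigvee_i M(r_i,s)\ge v_i\Big)
\quad\text{by}\quad
\chi\vee\forall s\,B(s)\vee\bigvee_i[v_i]B(r_i), \tag{1}
$$

where $s$ is not free in $\chi$. At $\exists r$, use disjunctive normal form and replace

$$
\exists r\,\Big(\chi\wedge A(r)\wedge\bigwedge_i M(r,s_i)\ge v_i\Big)
\quad\text{by}\quad
\chi\wedge\exists r\,A(r)\wedge\bigwedge_i\langle v_i\rangle A(s_i), \tag{2}
$$

where $r$ is not free in $\chi$. The result is a positive Boolean combination of flags and sentences $\exists r\,A$ and $\forall s\,B$. We define $L^\circ(D)$ like $L(D)$, using $\varphi_t^\circ$ in place of $\varphi_t$.

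Replacement (1) strengthens a formula and replacement (2) weakens it. Both are equivalences when there is only one variable of each sort. The intermediate standards of the introduction do change. Pair defeat,

$$\exists r\,\exists r'\,\forall s\,(r>s\vee r'>s),$$

collapses to individual defeat. The common-ground standard,

$$\forall s\,\forall s'\,\exists r\,(r>s\wedge r>s'),$$

collapses to team defeat.

## 4 Complexity of Annotated Defeasible Logics

A logic is *collapsible* if $L(D)=L^\circ(D)$ for every theory $D$.

**Theorem 1 (Dichotomy Theorem).** *Let $L$ be a logic in the standard setting or the two-way setting.*

*(a) If $L$ is collapsible, then $L(D)$ can be computed in time $O(|D|)$.*

*(b) If $L$ is not collapsible, then OV reduces in time $n\,(\ell+\log n)^{O(1)}$ to deciding one conclusion of $L$. Hence, under the OV conjecture, inference in $L$ has no truly subquadratic algorithm.*

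*(c) It is decidable, given $L$, whether $L$ is collapsible.*

Part (b) is the heart of the theorem. Its proof amplifies any single disagreement between $L$ and $L^\circ$ into an encoding of OV.

Thus, under the conjecture, no logic in this class has complexity such as $|D|\log|D|$ or $|D|^{3/2}$, and one algorithm scheme serves all the linear ones. The conditions in Appendix A use one variable of each sort, so the linear bound conjectured by Governatori and Maher is an instance of (a).

Collapsibility depends on how the tags interact. Example 11 gives a collapsible logic that ceases to be so when fail-expressions are allowed.

The gap is unconditional for one natural method of implementation, namely compilation to propositional definite clauses. Fix a tag $t$, a literal $q$, and a theory $D$ in which neither $q$ nor ${\sim}q$ occurs in a body. Let the priorities between $R[q]$ and $R[{\sim}q]$ vary.

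A *program for $(D,t,q)$* is a propositional definite program, possibly recursive and with auxiliary atoms. It receives as facts the comparisons true in the conflict for $t\,q$. For every choice of priorities allowed by the setting, it must derive a designated atom exactly when $L$ concludes $t\,q$. Put $m=(|R[q]|+1)(|R[{\sim}q]|+1)$.

**Theorem 2.** *Let $L$ be a logic in either setting. If $L$ is collapsible, every such triple has a program of size $O(m)$. Otherwise, for every $\varepsilon>0$, there are triples with arbitrarily large $m$ whose programs all have size at least $m^{2-\varepsilon}$.*

The proof uses the fact that the encoding in Theorem 1(b) is monotone.

## 5 Different Forms of Defeat

For the notion of defeat itself we can go beyond the syntax of conditions.

A *plain conflict* has nonempty $P$ and $C$, entries in $\{0,1\}$, and no labels or flags. It represents defeasible rules with empty bodies for $q$ and ${\sim}q$, with all priorities favouring $q$. As input to an algorithm, it is a list of rules and priorities. Any defeasible formalism determines the plain conflicts that $q$ wins, whatever its treatment of ambiguity or failure.

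A *policy* is an isomorphism-closed class of plain conflicts, the wins, that satisfies three postulates.

- **Priority.** With one rule on each side, $q$ wins exactly when its rule is superior.
- **Monotony.** A win remains a win when a row is added, a column is deleted, or a priority is added.
- **Repetition.** Duplicating a rule, together with its priorities, does not change the outcome.

A policy is *definable* if it is defined by a sentence of $L^k_{\infty\omega}$ for some $k$. This is first-order logic with equality, $k$ variables, and infinite conjunctions and disjunctions. On finite structures these logics subsume least fixpoint logic (Kolaitis and Vardi 1992). They therefore cover function-free meta-programs, without built-in order or arithmetic, under the stratified, Fitting or well-founded semantics (see Van Gelder 1993).

**Theorem 3.** *Let $\Pi$ be a definable policy other than team defeat and individual defeat.*

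*(a) Under the OV conjecture, $\Pi$ has no truly subquadratic algorithm.*

*(b) Unconditionally, for every $\varepsilon>0$ there are $P$ and $C$, with $|P||C|$ arbitrarily large, such that every propositional definite program deciding $\Pi$ on $P\times C$ from the priorities has size at least $(|P||C|)^{2-\varepsilon}$.*

The proof turns on whether $\Pi$ contains large random conflicts. If it does not, it is individual defeat or is hard. If it does, it is team defeat or is hard.

The hypothesis in (a) cannot be weakened.

**Corollary 4.** *Team defeat and individual defeat are the only definable policies with truly subquadratic algorithms if, and only if, the OV conjecture holds.*

## 6 Related Work

Linear bounds are known for particular defeasible logics (Maher 2001; Billington et al. 2010; Maher et al. 2020). Antoniou et al. (2000) introduced a framework for varying the inference rules, and Maher (2012) showed that team and individual defeat simulate each other. Governatori and Maher (2017) give a quadratic upper bound for the annotated logic, by grounding. These works do not delimit the inference rules that admit linear time.

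Gao et al. (2019) established the completeness of OV for first-order properties. The closest classification to ours is that of Bringmann et al. (2019). It gives finer information, but only for graph properties with prefix $\exists^k\forall$. Theorem 1 restricts polarity instead, and allows arbitrary alternation and mutual recursion. Theorem 3 needs no first-order definition. The hardness of bounded teams is essentially that of small dominating sets, for which gap versions are known (Karthik et al. 2019).

Nakamura and Uezato (2026) evaluate two-variable sentences in linear time on sparse structures. Theorem 1(a) needs an incremental version of this, because conclusions feed back into conflicts. They, and Lampis and Lu (2026), study whole $k$-variable fragments, whereas we classify individual logics.

Conditions are a variant of the flow formulas of van Benthem (2000). The morphisms in our proofs are the Galois–Tukey form of his Chu transforms, and the preservation argument is the standard one. The use of extension properties comes from zero-one laws (Kolaitis and Vardi 1992).

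Lemma 10 is an application of the approximation method of Razborov (1985) and Alon and Boppana (1987), which Nakayama and Maruoka (1995) related to circuits with loops. It uses a reduction from cliques to OV of the kind studied by Abboud et al. (2018). To our knowledge, monotone circuit bounds for OV have also been obtained by Choudhury, Limaye, Sreenivasaiah and Srinivasan. We claim no novelty for that lemma, and prove it in the form we need.

## 7 Conclusion

Under the OV conjecture, the linear logics in our class are exactly the collapsible ones, and all the others need essentially quadratic time or more. Under the same conjecture, team and individual defeat are the only definable policies with linear complexity.

Two cases remain open. One is the classification of logics with two-way conditions when theories must be acyclic, since our encoding may then create cycles. The other is the complexity of policies that are not definable, such as those based on numerical weights.

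## References

Abboud, A., Bringmann, K., Dell, H. and Nederlof, J. 2018. More consequences of falsifying SETH and the orthogonal vectors conjecture. *STOC*.

Alon, N. and Boppana, R. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7.

Antoniou, G., Billington, D., Governatori, G. and Maher, M. J. 2000. A flexible framework for defeasible logics. *AAAI*.

Billington, D., Antoniou, G., Governatori, G. and Maher, M. J. 2010. An inclusion theorem for defeasible logics. *ACM TOCL* 12.

Bringmann, K., Fischer, N. and Künnemann, M. 2019. A fine-grained analogue of Schaefer's theorem in P. *CCC*.

Gao, J., Impagliazzo, R., Kolokolova, A. and Williams, R. 2019. Completeness for first-order properties on sparse structures with algorithmic applications. *ACM Trans. Algorithms* 15.

Governatori, G. and Maher, M. J. 2017. Annotated defeasible logic. arXiv:1707.04734.

Karthik C. S., Laekhanukit, B. and Manurangsi, P. 2019. On the parameterized complexity of approximating dominating set. *J. ACM* 66.

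Kolaitis, P. and Vardi, M. 1992. Infinitary logics and 0-1 laws. *Inf. Comput.* 98.

Lampis, M. and Lu, Y. 2026. The fine-grained complexity of bounded-variable first-order queries revisited. arXiv:2612.20017.

Maher, M. J. 2001. Propositional defeasible logic has linear complexity. *TPLP* 1.

Maher, M. J. 2012. Relative expressiveness of defeasible logics. *TPLP* 12.

Maher, M. J., Tachmazidis, I., Antoniou, G., Wade, S. and Cheng, L. 2020. Rethinking defeasible reasoning: A scalable approach. *TPLP* 20.

Nakamura, Y. and Uezato, Y. 2026. A fine-grained dichotomy for bounded-variable query evaluation. arXiv:2610.04573.

Nakayama, K. and Maruoka, A. 1995. Loop circuits and their relation to Razborov's approximation model. *Inf. Comput.* 119.

Otto, M. 2001. Two variable first-order logic over ordered domains. *J. Symb. Logic* 66.

Razborov, A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Doklady* 31.

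van Benthem, J. 2000. Information transfer across Chu spaces. *Logic J. IGPL* 8.

Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *JCSS* 47.

## Appendix A Inference Rules

We express the inference rules of Governatori and Maher (2017) as conditions. Let $\mathit{own}$ be $q$ for a positive tag and ${\sim}q$ for a negative tag. Put

$$
\begin{aligned}
\mathrm{Def}&=\mathit{own}\in F\vee\exists r\,(\mathrm{strict}(r)\wedge\mathrm{all}_{+\Delta}(r)),\\
\mathrm{NoDef}&={\sim}\mathit{own}\notin F\wedge\forall s\,(\mathrm{nonstrict}(s)\vee\mathrm{some}_{-\Delta}(s)),\\
\mathrm{App}_u(r)&=\mathrm{supportive}(r)\wedge\mathrm{all}_u(r),\\
\mathrm{Dis}_u(s)&=\mathrm{defeater}(s)\vee\mathrm{some}_u(s).
\end{aligned}
$$

The conditions for $+\Delta$ and $-\Delta$ are $\mathrm{Def}$ and $\mathrm{NoDef}$. Let $d'$ be $d$ if $d$ blocks ambiguity, and $\sigma_d$ otherwise. For $d\in\{\partial,\delta\}$:

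$$
\begin{aligned}
+d:\ &\mathrm{Def}\vee\big(\mathrm{NoDef}\wedge\exists r\,\mathrm{App}_{+d}(r)\wedge\forall s\,(\mathrm{some}_{-d'}(s)\vee\exists r\,(\mathrm{App}_{+d}(r)\wedge r>s))\big)\\
-d:\ &\mathrm{NoDef}\wedge\big(\mathrm{Def}\vee\forall s\,\mathrm{Dis}_{-d}(s)\vee\exists r\,(\mathrm{all}_{+d'}(r)\wedge\forall s\,(\mathrm{Dis}_{-d}(s)\vee s\not>r))\big)
\end{aligned}
$$

For $d\in\{\partial^*,\delta^*\}$:

$$
\begin{aligned}
+d:\ &\mathrm{Def}\vee\big(\mathrm{NoDef}\wedge\exists r\,(\mathrm{App}_{+d}(r)\wedge\forall s\,(\mathrm{some}_{-d'}(s)\vee r>s))\big)\\
-d:\ &\mathrm{NoDef}\wedge\big(\mathrm{Def}\vee\forall s\,(\mathrm{Dis}_{-d}(s)\vee\exists r\,(\mathrm{all}_{+d'}(r)\wedge s\not>r))\big)
\end{aligned}
$$

For all four:

$$
\begin{aligned}
+\sigma_d:\ &\mathrm{Def}\vee\exists r\,(\mathrm{App}_{+\sigma_d}(r)\wedge\forall s\,(\mathrm{some}_{-d}(s)\vee s\not>r))\\
-\sigma_d:\ &\mathrm{NoDef}\wedge\forall s\,(\mathrm{Dis}_{-\sigma_d}(s)\vee\exists r\,(\mathrm{all}_{+d}(r)\wedge r>s))
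\end{aligned}
$$

For a proof annotation $e$, the table has $(\pm d)\cdot e=\pm e$ and $(\pm\sigma_d)\cdot e=\pm\sigma_e$. The tag $t\cdot(\mathtt{fail}\ \alpha)$ is $t\cdot\alpha$ with its sign reversed. For $\pm\Delta$ only the entry for $\mathtt{free}$ matters. We read the meta-program's clauses for definite conclusions as applying to the literal under an annotation.

## Appendix B Proofs of results

We write $[N]$ for $\{1,\dots,N\}$ when no term follows the bracket.

### B.1 Morphisms and duality

Let $G$ and $G'$ be conflicts with the same flags. Write $G\preceq G'$ if there are maps $f:P\to P'$ and $g:C'\to C$ such that, for all $r\in P$ and $s\in C'$,

$$
\mathrm{label}(r)\subseteq\mathrm{label}(fr),\qquad
\mathrm{label}(gs)\subseteq\mathrm{label}(s),\qquad
M(r,gs)\le M'(fr,s).
$$

By induction on formulas, $G\models\psi(\bar r,g\bar s)$ implies $G'\models\psi(f\bar r,\bar s)$. So the models of a condition are closed upwards under $\preceq$.

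The *dual* $G^*$ exchanges rows and columns, has entries $M^*(s,r)=-M(r,s)$, and replaces each test and flag by its negation. The negation of $M(r,s)\ge v$ is $M^*(s,r)\ge1-v$. Pushing a negation through $\varphi$ therefore gives a condition $\varphi^*$, with $G^*\models\varphi^*$ iff $G\not\models\varphi$. Replacements (1) and (2) are dual, so the collapse commutes with dualization.

If $P$ or $C$ is empty, then $\varphi$ and $\varphi^\circ$ agree. Indeed, a formula that begins with a quantifier over the empty sort keeps its trivial value when collapsed. Outside such formulas there are no comparisons, so the replacements there are exact.

### B.2 Linear time

*Proof of Theorem 1(a).* We compute $L^\circ(D)$. Build the conflicts for all tags and literals, storing priorities in adjacency lists. Each rule and priority occurs in a bounded number of conflicts.

Keep a bit for each conclusion, and for each instance of a test, term or sentence occurring in a collapsed condition. There are $O(|D|)$ bits. A bit is set, and put on a queue, when its definition becomes true of the bits already processed. Bits whose definitions hold initially start the queue. The process ends at the least fixpoint.

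Boolean connectives, tests, $\exists r\,A$ and $\forall s\,B$ are maintained with occurrence lists and counters. Four cases remain.

- **$\langle1\rangle A$.** On processing $A(r)$, set the bit of each $s$ with $r>s$.
- **$[0]B$.** For each $r$, count the columns $s>r$ for which $B(s)$ is unprocessed. Set the bit when the count is zero.
- **$\langle0\rangle A$.** Keep a list of the columns whose bit is unset. On processing $A(r)$, temporarily mark the columns $s>r$. Scan the list, setting and removing each unmarked column. Charge each column that stays to the priority $s>r$.
- **$[1]B$.** Let $c$ count the columns for which $B$ is unprocessed, and let $c(r)\le c$ count those that $r$ overrides. The term holds at $r$ exactly when $c(r)=c$. Keep unset rows in doubly linked buckets indexed by $c(r)$. On processing $B(s)$, decrement $c$ and move each $r>s$ down one bucket. Initially, and after each such update, set and remove all rows in bucket $c$.

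In each case the total work is linear in the number of rules and priorities. ∎

### B.3 Encoding Orthogonal Vectors

We say that a class $\Pi$ of conflicts *encodes OV* if, for some constant $c$, each OV instance can be mapped in time $O(n(\ell+\log n)^c)$ to a conflict $X$, written as a full matrix with at least $n$ entries, as follows. Everything in $X$ except the entries depends only on $n$ and $\ell$, and one of these alternatives holds for all instances.

1. $X\in\Pi$ iff there is a disjoint pair. Each comparison is a constant, or a disjunction of at most $c$ statements $e\notin a_i$ or $e\notin b_i$.
2. $X\in\Pi$ iff there is no disjoint pair. Each comparison is a constant, or a conjunction of at most $c$ statements $e\in a_i$ or $e\in b_i$.

Dualizing $X$ and negating membership exchanges the two alternatives. In either case, an algorithm for $\Pi$ with exponent $2-\varepsilon$, where $0<\varepsilon\le1$, solves OV in time $O(n^{2-\varepsilon/2}\ell^{2c})$.

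Fix $k\ge1$ and a conflict $G$ with $P$ and $C$ nonempty. For a loopless graph $H$ on $P$, and $N>k$, define a conflict $G[H,N]$ with the flags of $G$.

- Its rows are the pairs $(r,i)\in P\times[N]$, labelled as $r$. Rows $(r,i)$ and $(r',i')$ are *linked* if $rr'$ is an edge of $H$.
- Its columns are the maps $\gamma$ into $C$ whose domain is a nonempty set of at most $k$ pairwise unlinked rows. The values of $\gamma$ are its *components*. Its label is the union of their labels.
- The entry at row $(r,i)$ and column $\gamma$ is $M(r,\gamma(r,i))$ if $(r,i)\in\operatorname{dom}\gamma$. Otherwise it is the maximum of $M(r,s)$ over the components $s$.

Note that this entry always equals $M(r,s)$ for some component $s$.

**Lemma 5.** *Let $\Pi$ be closed upwards under $\preceq$. If $G\in\Pi$, and $G[\emptyset,N]\notin\Pi$ for every $N>k$, then $\Pi$ encodes OV. All conflicts used have the flags of $G$, entries and row labels that occur in $G$, and column labels that are nonempty unions of column labels of $G$.*

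*Proof.* Call $H$ *good* if $G[H,N]\in\Pi$ for some $N>k$. The empty graph is not good.

The complete graph is good. For that graph, the domain of a column contains copies of only one $r$. Put $f(r)=(r,1)$. Let $g(\gamma)$ be $\gamma(r,1)$ if some $(r,1)$ lies in the domain, and any component otherwise. These maps show $G\preceq G[H,N]$.

Adding edges one at a time, we find a graph $H$ that is not good and an edge $xy$ such that $H+xy$ is good. Fix $K>k$ with $G[H+xy,K]\in\Pi$. These choices do not depend on the OV instance.

*Construction.* The rows of $X$ are the triples $(r,j,i)\in P\times[K]\times[n]$, labelled as $r$. Each row has *features*. Its index features are the pairs (position, bit) in the fixed-length binary expansion of $i$. Its element features are the members of $a_i$ if $r=x$, the members of $b_i$ if $r=y$, and none otherwise.

A *selector* is a triple $(r,j,W)$, where $W$ is a set of at most $k$ possible features. It *selects* the rows $(r,j,i)$ that have every feature in $W$. Selectors $(r,j,W)$ and $(r',j',W')$ are *compatible* if:

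- (i) $rr'$ is not an edge of $H$;
- (ii) when $(r,j)=(r',j')$, the sets $W$ and $W'$ prescribe different bits at some position;
- (iii) when $\{r,r'\}=\{x,y\}$, the sets $W$ and $W'$ share an element of $[\ell]$.

A column of $X$ is a map $\gamma$ into $C$ from a nonempty set of at most $k$ pairwise compatible selectors. Its components and label are defined as before. By (ii), at most one of its selectors selects any given row. The entry at $(r,j,i)$ is $M(r,\gamma(\omega))$ if some $\omega\in\operatorname{dom}\gamma$ selects that row. Otherwise it is the maximum of $M(r,s)$ over the components.

There are $O(n)$ rows and $O((\ell+\log n)^{k^2})$ columns. For a given row and column, at most one selector matches $r$, $j$ and the index features. The entry rises to the maximum if one of that selector's element features is absent. So the comparisons have the form required in alternative 1.

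*Suppose there is no disjoint pair.* Identify the rows of $X$ with those of $G[H,Kn]$, and let $f$ be the identity. Given a column $\gamma$ of $G[H,Kn]$, build a selector for each row in its domain by considering the pairs of rows in that domain.

- If two rows have the same $(r,j)$, choose a position where their indices differ. Give each selector its own row's bit at that position.
- If the two rows are $(x,j,i)$ and $(y,j',i')$, give both selectors one common element of $a_i$ and $b_{i'}$.

Each selector receives fewer than $k$ features and selects its own row, and the selectors are pairwise compatible. Let $g(\gamma)$ map each selector to the value of $\gamma$ at its row.

The columns $g(\gamma)$ and $\gamma$ have the same components and agree on $\operatorname{dom}\gamma$. At every other row, $\gamma$ takes the maximum. Hence $X\preceq G[H,Kn]$. Since $H$ is not good, $X\notin\Pi$.

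*Suppose $a_{i_x}\cap b_{i_y}=\emptyset$.* Put $i_r=1$ for the other $r\in P$. Map the rows of $G[H+xy,K]$ into $X$ by $f(r,j)=(r,j,i_r)$.

Given a column $\gamma$ of $X$, let $g(\gamma)$ map $(r,j)$ to $\gamma(\omega)$ whenever $\omega\in\operatorname{dom}\gamma$ selects $f(r,j)$. A selector selects at most one row in the image of $f$, so this domain has at most $k$ rows. By (i), they are unlinked in $H$. By (iii) and disjointness, they do not include both a copy of $x$ and a copy of $y$. If the domain is empty, instead let $g(\gamma)$ map one arbitrary row to one component of $\gamma$.

Thus $g(\gamma)$ is a column of $G[H+xy,K]$ whose components are among those of $\gamma$. The two columns agree at selected rows, and at the other rows $\gamma$ takes the maximum. Hence $G[H+xy,K]\preceq X$, and $X\in\Pi$. ∎

### B.4 Conditions that differ from their collapse

**Lemma 6.** *Let $\varphi$ be a condition with at most $k$ quantifiers, and let $G$ have nonempty $P$ and $C$. If $G\not\models\varphi^\circ$, then $G[\emptyset,N]\not\models\varphi$ for every $N>k$.*

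*Proof.* Let $Y=G[\emptyset,N]$. We first show, by induction on terms:

- a row $(r,i)$ satisfies a row term in $Y$ iff $r$ satisfies it in $G$;
- a column $\gamma$ satisfies a column term in $Y$ iff some component of $\gamma$ satisfies it in $G$.

Tests, conjunctions of row terms and disjunctions of column terms are immediate.

Suppose $r$ satisfies $[v]B$ and $\gamma$ fails $B$. Then all components of $\gamma$ fail $B$, so the entry at $(r,i)$ and $\gamma$ is at least $v$. Conversely, each column of $G$ is reproduced in $Y$ by a column with a single component.

Suppose $\gamma$ satisfies $\langle v\rangle A$, with witness $(r,i)$. Then the component that supplies this entry satisfies $\langle v\rangle A$, with witness $r$. Conversely, suppose a component satisfies it with witness $r$. As $N>k$, some copy of $r$ lies outside $\operatorname{dom}\gamma$. That copy takes the maximum, and so is a witness in $Y$.

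It follows that $G$ and $Y$ agree on all sentences $\exists r\,A$ and $\forall s\,B$. Hence $Y\not\models\varphi^\circ$.

Next we show that (1) is an equivalence in $Y$. Suppose its right side is false when each $r_i$ denotes a row $\rho_i$. If there are no comparisons, the left side is false too. Otherwise, for each $i$ there is a column $\gamma_i$ that fails $B$ and has entry less than $v_i$ at $\rho_i$.

For each distinct row $\rho$ among the $\rho_i$, choose $i$ with $\rho_i=\rho$ and $v_i$ least. Let $\gamma(\rho)$ be a component of $\gamma_i$ that supplies its entry at $\rho$. There are at most $k$ such rows and no links, so $\gamma$ is a column of $Y$. All its components fail $B$, and its entry at each $\rho_i$ is less than $v_i$. It therefore falsifies the left side of (1).

Replacement (2) only weakens a formula, and all contexts are positive. So $\varphi$ implies $\varphi^\circ$ in $Y$, and $Y\not\models\varphi$. ∎

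### B.5 From conditions to logics

Not every conflict need arise in a given logic. We now identify those that do.

The *profile* of a literal $p$ in $I$ is the set of tags $t$ with $t\,p\in I$. Take an atom $p_\pi$ for each set $\pi$ of tags, and a further atom $z$. For a set $S$ of profiles, an *$S$-probe* is a theory $E$ whose facts and heads lie in $\{z,\neg z\}$ and whose body literals lie in $\{p_\pi:\pi\in S\}$.

Let $G_t(E)$ be the conflict for $t\,z$ when each $p_\pi$ has profile $\pi$. Put

$$
\mathrm{out}(E)=\{t:G_t(E)\models\varphi_t\},\qquad
\mathrm{out}^\circ(E)=\{t:G_t(E)\models\varphi^\circ_t\}.
$$

Let $S_L$ be the least set $S$ that contains $\emptyset$ and contains $\mathrm{out}(E)$ for every $S$-probe $E$.

Build a theory $D_0$ by starting with $p_\emptyset\to p_\emptyset$ and $\neg p_\emptyset\to\neg p_\emptyset$. For each other $\pi\in S_L$, in order of generation, add a probe over earlier profiles with output $\pi$, renaming $z$ to $p_\pi$. By the requirement on loops and induction, each $p_\pi$ has profile $\pi$ in $L(D_0)$. For any $S_L$-probe $E$, the profile of $z$ in $L(D_0\cup E)$ is then $\mathrm{out}(E)$.

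**Lemma 7.** *$L$ is collapsible iff $\mathrm{out}(E)=\mathrm{out}^\circ(E)$ for every $S_L$-probe $E$.*

*Proof.* If $L$ is collapsible, then $L(D_0\cup E)$ is also a fixpoint of the collapsed conditions. So the profile of $z$ equals both outputs.

Conversely, assume the outputs agree. Let $I_0=\emptyset,I_1,\dots$ be the stages in the computation of $L(D)$. We claim that all profiles in $I_i$ lie in $S_L$, and that $I_i$ is also stage $i$ of $L^\circ(D)$. This is clear for $i=0$.

For the step, take a literal $q$. Copy the facts and rules for $q$ and ${\sim}q$, and the priorities between those rules, using heads $z$ and $\neg z$. Replace each body literal by $p_\pi$, where $\pi$ is its profile in $I_i$, and keep its annotation. This gives an $S_L$-probe $E$ with $G_t(E)\cong G_t(D,I_i,q)$ for every $t$. The next profiles of $q$ in the two computations are $\mathrm{out}(E)$ and $\mathrm{out}^\circ(E)$. They are equal and lie in $S_L$. ∎

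*Proof of Theorem 1(b).* By Lemma 7, some $\varphi_t$ and $\varphi_t^\circ$ differ on the conflict $G=G_t(E)$ of an $S_L$-probe. By B.1, both its sides are nonempty. In the standard setting, erase the priorities in the direction that $\varphi_t$ does not consult. This changes neither truth value.

If $G\models\varphi_t$, then Lemmas 6 and 5 show that the models of $\varphi_t$ encode OV. Otherwise, apply those lemmas to $G^*$ and $\varphi_t^*$, and dualize the result. In both cases we obtain conflicts $X$ with the flags of $G$ and with entries that occur in $G$. Their row labels are intersections of row labels of $G$, and their column labels are unions of column labels of $G$.

These labels can be realized. *Merge* a nonempty set of rules with the same head by taking the union of their bodies and the weakest of their arrows. The merged rule passes a row test iff all the rules do. It passes a column test iff one of them does. It is strict only if they all are, so its annotations are legal.

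Hence $X=G_t(E_X)$, where $E_X$ consists of the facts of $E$, merged rules of bounded size, and the priorities given by the matrix. Its superiority relation is asymmetric. In the standard setting all its priorities run from one side to the other, so it is acyclic. Finally, $t\,z\in L(D_0\cup E_X)$ iff $X\models\varphi_t$, and $D_0$ is fixed. ∎

### B.6 Decidability

**Lemma 8.** *If $\varphi$ and $\varphi^\circ$ differ on $G$, then they differ on a conflict $G'$ whose size is bounded computably in $\varphi$ and the number of tests. Moreover, $G'$ has the flags of $G$ and uses only labels and entries that occur in $G$.*

*Proof.* By duality, assume $G\models\varphi^\circ$ and $G\not\models\varphi$. Both sides of $G$ are nonempty. Let $k\ge1$ bound the number of quantifiers in $\varphi$.

The *type* $\theta(r)$ of a row consists of its label and the row terms of $\varphi^\circ$, including subterms, that it satisfies. The type $\eta(s)$ of a column consists of its label and the set of pairs $(\theta(r),M(r,s))$ for $r\in P$. For types that occur in $G$, let $\mathrm{low}(\theta,\eta)$ be the least $v$ with $(\theta,v)\in\eta$.

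The columns of $G'$ are $k+1$ copies of each column type. For each such column, of type $\eta$, and each $(\theta,v)\in\eta$, create a row of type $\theta$ with that column as its *home*. Its entry is $v$ at home. At any other column, of type $\eta'$, its entry is $\mathrm{low}(\theta,\eta')$. Labels are given by the types. The size of $G'$ is computably bounded.

By induction on the terms of $\varphi^\circ$, elements of the same type in $G$ and $G'$ satisfy the same terms. For $\langle v\rangle A$, a column of type $\eta$ sees exactly the pairs in $\eta$, in either conflict. For $[v]B$, the rows of type $\theta$ in $G$ all agree, so they satisfy it iff $\mathrm{low}(\theta,\eta)\ge v$ for every $\eta$ that fails $B$. The same criterion holds in $G'$, where the least entry of such a row over the copies of $\eta$ is $\mathrm{low}(\theta,\eta)$. Hence $G'\models\varphi^\circ$.

Say that tuples $(\bar r',\bar s')$ in $G'$ and $(\bar r,\bar s)$ in $G$ *match* if corresponding types agree, the $s'_j$ are distinct, and $M'(r'_i,s'_j)\le M(r_i,s_j)$ for all $i,j$. Matching tuples with fewer than $k$ elements can be extended in both of the following ways.

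- Take a row $r'$ of $G'$, created from $(\theta,v)$. If its home is some $s'_j$, choose $r$ of type $\theta$ with $M(r,s_j)=v$. Otherwise choose any $r$ of type $\theta$.
- Take a column $s$ of $G$. Choose a copy of its type that is unused and is not the home of any $r'_i$.

All new entries away from home are minimal for their types, so the extended tuples match. Induction on subformulas now shows that $G'\models\varphi$ would imply $G\models\varphi$. Hence $G'\not\models\varphi$. ∎

**Lemma 9.** *Given $S$, the set of values $\mathrm{out}^\circ(E)$ over all $S$-probes $E$ is computable.*

*Proof.* Finite satisfiability is decidable for two-variable first-order logic in which one binary predicate must be a linear order (Otto 2001).

Fix the facts of the probe and a candidate output. Take the rules as elements. Unary predicates record head, arrow and body, for which there are finitely many possibilities. A binary predicate records superiority. Asymmetry, the collapsed conditions and their negations are two-variable sentences. Acyclicity is expressed by requiring superiority to be contained in the linear order. Probes without rules are checked directly. ∎

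*Proof of Theorem 1(c).* Start with $S=\{\emptyset\}$. The labels available to $S$-probes form a computable finite set. Every conflict with such labels and consistent flags comes from a probe, provided in the standard setting that its priorities run one way. As in B.5, this proviso loses no disagreement. By Lemma 8, a finite search therefore decides whether $\mathrm{out}=\mathrm{out}^\circ$ on all $S$-probes.

If they differ, then $L$ is not collapsible, since $S\subseteq S_L$. If they agree, add all outputs to $S$ using Lemma 9, and repeat. There are finitely many profiles. So, unless a disagreement is found, $S$ stabilizes at $S_L$, and Lemma 7 shows that $L$ is collapsible. ∎

### B.7 Definite programs

**Lemma 10.** *Fix $h\ge2$, and let $n=\binom{\nu}{h}$ and $\ell=\nu^2+2$. Consider a propositional definite program that decides either*

- *the existence of a disjoint pair, from the true statements $e\notin a_i$ and $e\notin b_i$; or*
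- *the absence of a disjoint pair, from the true statements $e\in a_i$ and $e\in b_i$.*

*Its size is at least $\nu^{2h}/(\log\nu)^{O(1)}$ as $\nu\to\infty$.*

*Proof.* With a constant factor increase in size, a definite program is a system of binary $\wedge$ and $\vee$ gates, possibly cyclic, evaluated at its least fixpoint. Negating every gate turns a system of the second kind into one of the first kind, evaluated at its greatest fixpoint. We treat both fixpoints together.

*Reduction from cliques.* Given a graph on $\nu$ vertices, index the sets by the $h$-sets $U$ of vertices. The elements are the ordered pairs of vertices and two extra elements. Put $(u,u')\in a_U$ iff $u\in U$ and $uu'$ is not an edge. Put $(u,u')\in b_U$ iff $u'\in U$. The first extra element lies in every $b_U$, and lies in $a_U$ iff $U$ is not a clique. The second plays the symmetric role.

Then $a_U\cap b_{U'}=\emptyset$ iff $U\cup U'$ is a clique of size $\kappa=2h$. Each non-membership statement is a constant, an edge variable, or one of $O(n)$ bounded conjunctions of edge variables. Adding $O(n)$ gates therefore gives a system that detects $\kappa$-cliques. It suffices to bound its number of gates $w$.

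*Approximators.* Put $\beta=(\kappa-1)!/(\kappa-1)^{\kappa-1}$. Choose $\rho=O(\log\nu)$, at least $2$, with $(1-\beta)^\rho\le\nu^{-2\kappa}$. A *sunflower* is a collection of $\rho$ distinct sets whose pairwise intersections all equal one set, its core.

An *approximator* is a family of vertex sets of size less than $\kappa$ that is closed upwards among such sets and contains the core of each of its sunflowers. By the Erdős–Rado lemma, any family of more than $j!(\rho-1)^j$ sets of size $j$ contains a sunflower. So an approximator has at most $\mu=\kappa!\rho^\kappa$ minimal members.

List the numbers of minimal members of sizes $0,\dots,\kappa-1$. A proper inclusion of approximators increases this list lexicographically, at the least size of a new member. So chains of approximators have length at most $\lambda=(\mu+1)^\kappa$.

Represent an edge variable by the sets containing that edge, and the constants by the empty and full families. Interpret $\wedge$ as intersection, and $\vee$ as the least approximator containing the union. Iterate the system from all gates false, or all gates true, according to the fixpoint. The values of each gate form a chain, so each gate receives at most $2\lambda$ distinct pairs of arguments.

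*Errors.* An approximator *accepts* a $\kappa$-set if that set contains one of its members. A disjunction accepts every $\kappa$-set accepted by an argument. A conjunction *loses* a $\kappa$-set if both arguments accept it and the result does not. Such a set is the union of a minimal member of each argument. So at most $\mu^2$ sets are lost for each pair of arguments.

An approximator *accepts* a colouring of the vertices with $\kappa-1$ colours if the colouring is injective on one of its members. A conjunction accepts only colourings accepted by both arguments. A disjunction *gains* a colouring if it accepts it and neither argument does.

A disjunction is formed by adding at most $\nu^\kappa$ cores in turn, each with its supersets. A step gains a random colouring only if the colouring is injective on the core but on no member of the sunflower. Given injective colours on the core, the members are coloured independently, and each is coloured injectively with probability at least $\beta$. So a fraction at most $\nu^\kappa(1-\beta)^\rho\le\nu^{-\kappa}$ of the colourings is gained for each pair of arguments.

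*Counting.* Compare the approximate and Boolean iterations stage by stage. A $\kappa$-set that is never lost is accepted at the output, because the system is true on the clique with that vertex set. A colouring that is never gained is not accepted at the output, because the system is false on the graph joining differently coloured vertices.

If the output approximator is empty, then $2\lambda\mu^2w\ge\binom{\nu}{\kappa}$. Otherwise it accepts a fraction at least $\beta$ of the colourings, so $2\lambda w\nu^{-\kappa}\ge\beta$. Since $\lambda$ and $\mu$ are polylogarithmic in $\nu$, either inequality gives the bound. ∎

*Proof of Theorem 2.* The labels do not depend on the varying priorities, since $q$ and ${\sim}q$ occur in no body. If $L$ is collapsible, ground the two-variable sentence $\varphi_t^\circ$, with an atom for each instance of a subformula. This gives a program of size $O(m)$.

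Otherwise, use the theories $D_0\cup E_X$ of B.5, with $n$ and $\ell$ as in Lemma 10. Then $n\le m=O(\nu^{h+2c})$, where $c$ does not depend on $h$. Add clauses of total size $O(m)$ that derive the comparisons from the membership or non-membership statements. A program for $(D_0\cup E_X,t,z)$ then becomes a program of one of the two kinds in Lemma 10. So its size is at least

$$\nu^{2h}/(\log\nu)^{O(1)}-O(m).$$

Choose $h>2c$ with $(2-\varepsilon)(h+2c)<2h$, and let $\nu$ grow. ∎

### B.8 Policies

*Proof of Theorem 3.* A policy is closed upwards under $\preceq$ among plain conflicts. To see this, let $f,g$ witness $G\preceq G'$. By deleting and duplicating columns, pass from $G$ to the matrix $M(r,gs)$ on $P\times C'$. Add priorities to reach $M'(fr,s)$. Then remove duplicate rows and add the missing rows to reach $G'$. Each step preserves a win.

Closure among plain conflicts suffices for Lemma 5, since every conflict it builds from a plain $G$ is plain. By Priority and closure, $\Pi$ contains individual defeat and is contained in team defeat.

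Let $\Pi$ be definable with $k$ variables. Call a plain conflict *generic* if it has the following property, and also the same property with rows and columns exchanged: for any set of at most $k$ rows, each $0/1$ pattern on those rows occurs in at least $k$ columns.

Between two generic conflicts, a partial isomorphism on fewer than $k$ elements extends to any further element on either side. So they satisfy the same sentences of $L^k_{\infty\omega}$. Hence $\Pi$ contains all generic conflicts or none.

Let $G^\dagger$ be the transpose of $G$ with $0$ and $1$ exchanged, and put $\Pi^\dagger=\{G:G^\dagger\notin\Pi\}$. The map $G\mapsto G^\dagger$ reverses $\preceq$ and preserves genericity. So $\Pi^\dagger$ is a policy definable with $k$ variables. This operation exchanges team and individual defeat, and $\Pi$ encodes OV iff $\Pi^\dagger$ does. We may therefore assume that $\Pi$ contains no generic conflict.

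As $\Pi$ is not individual defeat, it contains a conflict $G$ in which every row has a zero entry. Let $Y=G[\emptyset,N]$, for any $N>k$. Every set $V$ of at most $k$ rows of $Y$ has a column $\gamma_V$ that is zero throughout $V$. Indeed, map each $(r,i)\in V$ to a column of $G$ where $r$ is zero. For empty $V$, take any column.

We construct a generic $Z$ with $Y\preceq Z$. Its columns are the pairs $(V,j)$, with $V$ as above and $j\in[J]$. Its rows are those of $Y$ and $J$ new rows. An old row has entry $0$ at $(V,j)$ iff it belongs to $V$. The entries of the new rows are independent fair bits. The inclusion of rows and the map $(V,j)\mapsto\gamma_V$ show $Y\preceq Z$.

Consider a pattern on at most $k$ rows, and let $V$ be the old rows on which it is zero. Each of the $J$ columns $(V,j)$ realizes the pattern independently, with probability at least $2^{-k}$. Likewise, each new row realizes a given pattern on at most $k$ columns independently, with probability at least $2^{-k}$. There are polynomially many requirements in $J$, and each fails with exponentially small probability. So, for large $J$, some choice of $Z$ is generic.

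Thus $Z\notin\Pi$, and hence $Y\notin\Pi$. By Lemma 5, $\Pi$ encodes OV, which gives (a). Part (b) follows from Lemma 10, by the calculation in the proof of Theorem 2. ∎

*Proof of Corollary 4.* Team and individual defeat are decidable in linear time, by counting the priorities at each rule. If the conjecture holds, Theorem 3 excludes every other definable policy.

If it fails, pair defeat has a truly subquadratic algorithm by the theorem of Gao et al. quoted in Section 2, since it has three quantifiers. Pair defeat is a definable policy. It contains the $2\times2$ identity matrix, unlike individual defeat. It does not contain the $3\times3$ identity matrix, unlike team defeat. ∎

## Appendix C Examples

The first example shows that annotations alone can move a logic across the dichotomy.

**Example 11.** Add to Appendix A a tag $+\tau$ with the condition

$$
\exists r\,\exists r'\,\big(\mathrm{App}_{+\delta}(r)\wedge\mathrm{App}_{+\delta}(r')\wedge\forall s\,(r>s\vee r'>s)\big)\ \vee\ \forall s\,\exists r\,\big(\mathrm{App}_{+\partial}(r)\wedge r>s\big).
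$$

Suppose $\mathtt{free}$ is the only annotation. Then $+\delta p$ implies $+\partial p$ (Billington et al. 2010). So the first disjunct and its collapse both imply the second, and the logic is collapsible.

Now allow fail-expressions. The rules $\Rightarrow u$, $\Rightarrow\neg u$, $\Rightarrow p$ and $u\Rightarrow\neg p$ yield $-\delta p$ but not $-\partial p$. For $i=1,2$, add

$$r_i:\ \mathtt{fail}\ \mathtt{free}\ p\Rightarrow z,\qquad s_i:\ \Rightarrow\neg z,\qquad r_i>s_i.$$

Both $r_i$ satisfy $\mathrm{App}_{+\delta}$, and neither satisfies $\mathrm{App}_{+\partial}$. The logic concludes $+\tau z$ and its collapse does not, so Theorem 1(b) applies.

The second example shows that Repetition cannot be dropped from Theorem 3.

**Example 12.** Let $q$ win if one rule overrides every opposing rule, or if every opposing rule is overridden by at least two rules. This class is first-order definable, satisfies Priority and Monotony, and is decidable in linear time. It is neither team defeat nor individual defeat. Under it, a party can turn a loss into a win by stating each of its rules twice.
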